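\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\title{Exact aggregate models of optimal size for storage fleets in power networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
System operators need compact descriptions of large storage fleets that do not distort the optimal dispatch. For a charging fleet at a single bus, Angeli, Dong and Strbac proved that $T$ constraints, chosen without knowledge of the generation costs, preserve the optimum over $T$ time-slots. We extend this theorem to congested transport networks and to lossless bidirectional devices. If $M$ buses have generators, one equation and at most $(T+1)^M-2$ inequalities are exact for all convex costs, whatever the number of devices, lines and other buses. For fixed $M$ they are found in polynomial time. The bound is attained for every $M$ and $T$, and auxiliary variables cannot bring the number of distinct coefficients below order $T^M$. Under DC power flow the result holds on radial networks, whereas any loop can force $2^T-2$ coefficients, as can on/off decisions. We overcome this last obstruction for bidirectional devices with constant ratings, interval availability and boundedly many efficiency values. Any fleet of such devices has exactly the same power profiles as polynomially many standard devices.
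\end{abstract}

\section{Introduction and Motivations}
Electric vehicles and domestic batteries are becoming too numerous to appear one by one in a dispatch problem. An aggregator must therefore hand the operator a summary of its fleet. Ideally this summary is small, can be prepared before generators submit their offers, and leads to the same optimum as the detailed model.

The set of feasible aggregate profiles is well understood. It has a graphical description for fully available discharging fleets \cite{evans}, and a description by one inequality per subset of the $T$ time-slots under partial availability \cite{dispatch}. Exponential descriptions also exist for lossless bidirectional devices \cite{wen}. These sets are generalized polymatroids \cite{mla}, also in the presence of feeder limits \cite{feeder}, and this structure has been used to solve unit commitment problems \cite{arvis}. Exact descriptions of polynomial size are known for devices that only charge, within an interval \cite{ma}. A simplification for energy-limited bidirectional devices is left open in \cite{mla}, and the exact reduction to representative devices in \cite{arvis} uses exponentially many of them. Much of the remaining literature uses inner approximations, see for instance \cite{altaha,xu}.

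A different route is taken by Angeli, Dong and Strbac \cite{ads}, who preserve optimal costs rather than the whole feasible set. Their Theorem~1 concerns a charging fleet at one bus. It retains one constraint for each cardinality $k=1,\dots,T$, and the choice depends on the fleet and the inflexible demand but not on the costs. The choice is made by exhaustive search, or by greedy procedures without a guarantee. Their theory does not cover their two-area example, where both proposed heuristics miss the optimum when the line is congested for part of the day.

In this paper we determine what becomes of that theorem in a network. With $M$ generating buses, $(T+1)^M-2$ inequalities suffice, and each is selected by a linear program (Theorem~\ref{main}). The case $M=1$ contains the theorem of \cite{ads}, and the case $M=2$ settles the two-area problem. The bound cannot be lowered (Theorem~\ref{sharp}). With a loop obeying the DC flow equations, or with binary commitment, no polynomial bound exists for general fleets (Theorem~\ref{expo}). For these problems we give an exact polynomial model of bidirectional fleets with constant ratings (Theorem~\ref{universal}), which covers the vehicle and battery models of \cite{mla}.

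Several of our tools are classical. Lemmas~\ref{flow}--\ref{active} are forms of known facts on flows and on separable minimisation over base polyhedra \cite{megiddo,fujishige,groenevelt,bach}, and we prove them for completeness. For $M=1$, polynomial-time selection already follows from Fujishige's theory \cite{fujishige}, whose link with cardinality constraints appears in \cite{nagano}. Our lower bounds borrow the perturbation idea of \cite{kr} and the transcendence argument of \cite{frt}. To our knowledge, the cost-independent network model, its optimality, the exponential lower bounds and the polynomial library of bidirectional devices are new.

Section~\ref{sec:model} formulates the problem and Section~\ref{sec:network} constructs the reduced model. Section~\ref{sec:limits} contains the lower bounds, Section~\ref{sec:universal} treats constant ratings, and Section~\ref{sec:conclusion} concludes. Proofs are in the Appendix.

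\section{A network fleet model for optimisation}\label{sec:model}
Let $\cT=\{1,\dots,T\}$ with $T\ge2$. The network is a simple graph with bus set $\cB$, signed incidence matrix $(\sigma_{bl})$ and line capacities $\bar p_l>0$. Generators are located at the buses $\cM=\{1,\dots,M\}\subseteq\cB$, and $g_b\equiv0$ elsewhere. Bus $b$ has inflexible demand $D_b(t)$ and a finite set $\mathcal N_b$ of devices. For all buses $b$, lines $l$, devices $j$ and slots $t$ we require
\begin{equation}\label{detailed}
\begin{gathered}
g_b(t)=D_b(t)+\sum_{j\in\mathcal N_b}u_j(t)+\sum_l\sigma_{bl}\,p_l(t),\qquad |p_l(t)|\le\bar p_l,\\
e_j(t)=e_j(t-1)+u_j(t),\qquad \underline u_j(t)\le u_j(t)\le\bar u_j(t),\qquad \underline e_j(t)\le e_j(t)\le\bar e_j(t).
\end{gathered}
\end{equation}
All bounds are finite, and $e_j(0)$ and $e_j(T)$ are prescribed. Availability is encoded in the power bounds and is arbitrary. Discharging and cross-charging are allowed. Line flows are limited only by capacity, as in the two-area system of \cite{ads}. On a radial network this coincides with DC power flow.

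Put $\cV=\cM\times\cT$, and let $\cG\subset\R^{\cV}$ be the polytope of generation profiles for which \eqref{detailed} is solvable. We assume $\cG\neq\emptyset$. We write $g(W)=\sum_{v\in W}g_v$, use $\one_W$ for the indicator vector of $W$, and use $[\,\cdot\,]$ for the indicator of a statement. The total $g(\cV)$ has a constant value $\Gamma$ on $\cG$.

A \emph{cost profile} $C$ assigns to each $i\in\cM$ a continuous convex function $C_i$ on a compact interval $[\underline G_i,\bar G_i]$, extended by $+\infty$ outside it. Several units at one bus are represented by their least joint cost. For a polyhedron $\mathcal P\subseteq\R^\cV$, define
\begin{equation}
J(C,\mathcal P)=\min_{g\in\mathcal P}C(g),\qquad C(g)=\sum_{i\in\cM}\sum_{t\in\cT}C_i(g_i(t)).
\end{equation}
We call $\mathcal P$ \emph{exact} if $J(C,\mathcal P)=J(C,\cG)$ for every cost profile, including those giving the value $+\infty$. An exact model thus depends neither on costs nor on generation limits.

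The candidate constraints are $g(W)\le F(W)$ for $W\subseteq\cV$, where
\[
F(W):=\max_{g\in\cG}g(W).
\]
We set $W^i=\{t:(i,t)\in W\}$ and $k(W)=(|W^1|,\dots,|W^M|)$.

We refer to the fleets of \cite{ads} as \emph{charging fleets}. In such a fleet, device $j$ absorbs a total energy $\bar E_j\le|\cA_j|\bar P_j$, at a power in $[0,\bar P_j]$, during a set $\cA_j\subseteq\cT$. The largest energy that the fleet can absorb during $Z\subseteq\cT$ is
\[
f(Z)=\sum_j\min\{|\cA_j\cap Z|\,\bar P_j,\ \bar E_j\}.
\]
When $\cB=\cM$ we call the buses \emph{areas}. The devices and lines in \eqref{detailed} can then be scheduled independently of each other. For charging fleets with functions $f_i$, this gives
\begin{equation}\label{explicit}
F(W)=\sum_{i\in\cM}\bigl(D_i(W^i)+f_i(W^i)\bigr)+\sum_{l=\{i,i'\}}\bar p_l\,|W^i\triangle W^{i'}|.
\end{equation}

\section{Aggregate models for congested networks}\label{sec:network}
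The rule of \cite{ads} minimises $F(W)$ over sets of a given cardinality. This is NP-hard even at one bus. To see this, take the vertices of a graph as slots, zero demand, and one device with $\bar P_j=\bar E_j=1$ available at the two ends of each edge. Then $F(W)$ counts the edges meeting $W$, so the complement of a minimiser is a densest subgraph of prescribed order. We shall see that the sets which matter can nevertheless be found by linear programming.

Regard \eqref{detailed} as a flow problem on the node set $\mathcal X\supseteq\cV$ of all pairs $(b,t)$ and $(j,t)$. An arc between $(b,t)$ and $(b',t)$ carries the flow of the line joining $b$ and $b'$. An arc from $(b,t)$ to $(j,t)$ carries $u_j(t)$ for $j\in\mathcal N_b$, and an arc from $(j,t)$ to $(j,t+1)$ carries $e_j(t)$ for $t<T$. Denote the flow on arc $a$ by $x_a\in[\underline x_a,\bar x_a]$, and put
\[
\delta_{(b,t)}=D_b(t),\qquad \delta_{(j,t)}=e_j(T)[t=T]-e_j(0)[t=1].
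\]
The equations in \eqref{detailed} say that the net outflow of node $v$ is $g_v-\delta_v$, with $g_v=0$ outside $\cV$. For $y\in\R^{\mathcal X}$, define the convex piecewise linear function
\[
c(y)=\sum_{v\in\mathcal X}\delta_vy_v+\sum_{a=(v,w)}\max\{\underline x_a(y_v-y_w),\ \bar x_a(y_v-y_w)\}.
\]

\begin{lemma}\label{flow}
The following hold for all $g\in\cG$ and $W\subseteq\cV$.
\begin{enumerate}
\item[(a)] $\sum_{v\in\cV}g_vy_v\le c(y)$ for every $y\in\R^{\mathcal X}$.
\item[(b)] If $g(W)<F(W)$, there are $v\in W$ and $w\in\cV\setminus W$ such that $g+\varepsilon(\one_v-\one_w)\in\cG$ for all small $\varepsilon>0$.
\item[(c)] $F(W)=\min\{c(\one_X):X\subseteq\mathcal X,\ X\cap\cV=W\}$, and $F$ is submodular.
\end{enumerate}
\end{lemma}

For $k\in\{0,\dots,T\}^M$, consider the problem
\begin{equation}\label{lp}
\beta_k=\min\Bigl\{c(y):\ y\in[0,1]^{\mathcal X},\ \ \sum_{t\in\cT}y_{(i,t)}=k_i\ \ \forall\, i\in\cM\Bigr\}.
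\end{equation}
With one extra variable per arc, this is a linear program of size proportional to that of \eqref{detailed}. Algorithm~\ref{alg} keeps the solutions that are integral on $\cV$ and discards the rest.

\begin{algorithm}[h]
\DontPrintSemicolon
Set $\cW=\emptyset$\;
\For{$k\in\{0,\dots,T\}^M$ other than $(0,\dots,0)$ and $(T,\dots,T)$}{
Compute any optimal solution $y$ of \eqref{lp}\;
\If{the restriction of $y$ to $\cV$ is the indicator of a set $W$}{add $W$ to $\cW$, with right-hand side $\beta_k$\;}
}
\caption{Constraint selection by linear programming}\label{alg}
\end{algorithm}

For a selected set $W$, Lemma~\ref{flow}(a) gives $F(W)\le\beta_k$ and Lemma~\ref{flow}(c) gives $\beta_k\le F(W)$. The recorded right-hand side is therefore $F(W)$. The next lemma identifies sets that the algorithm cannot miss. For $\gamma\in\R^M$, let
\begin{equation}\label{phi}
\Phi(\gamma)=\min_{W\subseteq\cV}\ \bigl\{F(W)-\gamma^\top k(W)\bigr\}.
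\end{equation}

\begin{lemma}\label{found}
Problem \eqref{phi} has a minimiser $W(\gamma)$ that is contained in all the others. For $k=k(W(\gamma))$, every optimal solution of \eqref{lp} equals $\one_{W(\gamma)}$ on $\cV$. In particular, $W(\gamma)\in\cW\cup\{\emptyset,\cV\}$.
\end{lemma}

Congestion makes prices differ from bus to bus. However, a price threshold translates into a single output threshold at each generating bus, so the sublevel sets of the price are described by $M$ numbers.

\begin{lemma}\label{active}
Let $C_1,\dots,C_M$ be differentiable and strongly convex on all of $\R$, and let $g^*$ minimise $C$ over $\cG$. For $s\in\R$, define $\gamma(s)$ by $C_i'(\gamma_i(s))=s$, and let
\[
S_s=\{(i,t)\in\cV:\ C_i'(g_i^*(t))<s\}.
\]
Then $g^*(S_s)=F(S_s)$ and $S_s=W(\gamma(s))$. Moreover, for every $\gamma\in\R^M$,
\begin{equation}\label{minmax}
\min_{g\in\cG}\sum_{(i,t)\in\cV}\bigl(\gamma_i-g_i(t)\bigr)^+=-\Phi(\gamma).
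\end{equation}
\end{lemma}

These lemmas lead to our main result.

\begin{theorem}\label{main}
Algorithm~\ref{alg} selects at most $(T+1)^M-2$ sets, and the polyhedron
\begin{equation}\label{reduced}
\hat\cG=\bigl\{g\in\R^\cV:\ g(\cV)=\Gamma,\quad g(W)\le F(W)\ \ \forall\, W\in\cW\bigr\}
\end{equation}
contains $\cG$ and is exact. For each particular cost profile, the equation and a nested family of at most $MT-1$ members of $\cW$ already give the optimal cost. For fixed $M$ and rational data, the algorithm runs in polynomial time.
\end{theorem}

If the costs are strictly convex and the problem is feasible, the minimisers over $\hat\cG$ and $\cG$ coincide. Device schedules are then recovered by solving the flow problem \eqref{detailed} with $g$ fixed.

For $M=1$ we obtain at most $T$ constraints, each minimising $F$ at its cardinality, which gives the reduction of \cite[Theorem~1]{ads}. The same count now covers a whole feeder behind one substation, with any number of congested lines and bidirectional devices.

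For the two-area system of \cite{ads}, one may keep the line flow and the aggregate fleet demands $d_1,d_2$ as variables, and impose only
\[
d_i(\cT)=f_i(\cT),\qquad d_i(W^i)\le f_i(W^i)\qquad (W\in\cW,\ i=1,2).
\]
By \eqref{explicit}, the resulting set of generation profiles lies between $\cG$ and $\hat\cG$. It is therefore exact under every pattern of congestion. For $T=24$ this takes at most $623$ inequalities per fleet, in place of $2^{24}-2$.

The proofs only use that $\cV$ is partitioned into groups sharing a cost function. If terminal energies may range over intervals, add a node that receives arcs carrying the $e_j(T)$. Treating it as a group of size one, with zero cost on a large interval, gives an exact model with at most $2(T+1)^M-2$ inequalities.

\section{Limits to constraint reduction}\label{sec:limits}
One might hope to recover linear growth in $T$ through a better selection, or through auxiliary variables such as line flows and virtual batteries. To cover all these options, we call any finite system of linear equations and inequalities in $g$ and auxiliary variables a \emph{linear model}, and identify it with its projection on $\R^\cV$. Its \emph{size} is the number of distinct real numbers among its coefficients, right-hand sides included. Model \eqref{reduced} has size at most $(T+1)^M+1$.

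Fix the network and the demand, and consider all charging fleets of total energy $E=1-2^{-T}$ attached to one given bus. A \emph{test problem} is a minimisation over $g\in\cG$, and possibly further variables, that splits into finitely many linear programs whose remaining data do not depend on the fleet. Piecewise linear costs and binary commitment both give test problems. We call a nonempty proper subset $Z$ of $\cT$ \emph{observable} if there are a test problem and a constant $\kappa_Z$ such that the optimal value is $\kappa_Z-f(Z)$ for all these fleets.

\begin{lemma}\label{observable}
Suppose that $r$ sets are observable. Then, for some fleet, every linear model reproducing the values of the corresponding test problems has $r$ algebraically independent coefficients, and hence size at least $r$. There are also $2^r$ fleets with rational data, no two of which give the same list of values.
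\end{lemma}

The second assertion shows that the obstruction does not come from irrational data, since an encoding of any kind needs $r$ bits.

\begin{theorem}\label{sharp}
Consider any connected network of $M$ areas, with any positive line capacities.
\begin{enumerate}
\item[(a)] There are demands and charging fleets for which every exact polyhedron containing $\cG$, described by $g(\cV)=\Gamma$ and inequalities in $g$, needs at least $(T-1)^M$ inequalities. If every two areas are joined by a line, it needs at least $(T+1)^M-2$.
\item[(b)] There are demands and a single charging fleet for which every exact linear model has size at least $(\lfloor T/M\rfloor+1)^M-2$.
\end{enumerate}
\end{theorem}

Thus the count in Theorem~\ref{main} is best possible. For fixed $M$, the worst-case size of the smallest exact model is $\Theta(T^M)$ on every connected topology. In particular, no cost-independent selection of $O(T)$ fleet constraints can always be exact for two areas.

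The next result shows that the transport model and convexity are both essential. Under \emph{DC power flow}, each line flow must in addition equal a positive susceptance times the difference of the phase angles at its ends.

\begin{theorem}\label{expo}
\leavevmode
\begin{enumerate}
\item[(a)] Consider DC power flow on any connected network of areas that contains a cycle, with any positive susceptances. There are line capacities, demands and a charging fleet for which every exact linear model has size at least $2^T-2$.
\item[(b)] Consider one bus with $T$ generating units, each of which is either off or operates between its limits. There are limits, a demand and a charging fleet for which every linear model giving the correct optimum for all positive linear generation costs has size at least $2^T-2$.
\end{enumerate}
\end{theorem}

Under DC power flow, a fixed connected topology of areas therefore admits exact models of size polynomial in $T$, for all data, if and only if it is a tree.

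\section{A universal model for constant ratings}\label{sec:universal}
The fleets in Theorem~\ref{expo} use all possible availability sets, whereas real devices are usually connected over an interval. We now describe such fleets without reference to demand, costs or network, and we allow conversion losses.

A device has an availability set $\cA$, whose slots we number $1,\dots,n$, a round-trip efficiency $\eta\in(0,1]$, and parameters $\theta=(P,Q,K,e^0,\underline z,\bar z)\in\R^6_{\ge0}$. Let $\mathcal S_n(\theta)$ be the set of schedules $(u^+,u^-)$ satisfying
\begin{equation}\label{device}
\begin{gathered}
0\le u^+(t)\le P,\qquad 0\le u^-(t)\le Q\qquad(1\le t\le n),\\
e(t):=e^0+\sum_{s\le t}\bigl(u^+(s)-u^-(s)\bigr)\in[0,K]\quad(0\le t\le n),\qquad \underline z\le e(n)\le\bar z .
\end{gathered}
\end{equation}
The device draws the power $u^+-\eta u^-$ during $\cA$ and nothing otherwise. We denote the set of its power profiles by $\mathcal U_{\cA,\eta}(\theta)\subset\R^\cT$ and assume it is nonempty. Separate charging and discharging efficiencies reduce to this form by rescaling $e$ and $u^-$. For $\eta<1$ this is the usual linear storage model, which does not forbid charging and discharging within one slot.

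Polyhedra with a common constraint matrix add linearly when their right-hand sides lie in a common cone of a suitable subdivision \cite{ww,mcmullen}. One such cone is used for approximation in \cite{xu}. Our observation is that polynomially many cones cover all devices \eqref{device}, even though the parameters are arbitrary real numbers.

Call the five linear forms $0,K,e^0,\underline z,\bar z$ of $\theta$ \emph{levels}. Let $\mathcal H_n$ be the set of forms
\[
\nu P+\nu'Q+\ell-\ell',\qquad \nu,\nu'\in\mathbb Z,\quad |\nu|,|\nu'|\le n+1,\quad \ell,\ell'\text{ levels}.
\]
It has $O(n^2)$ members. Write $\theta'\preceq\theta$ if $h(\theta)\ge0$ implies $h(\theta')\ge0$ for all $h\in\mathcal H_n$.

\begin{lemma}\label{split}
Let $\mathcal S_n(\theta)\ne\emptyset$, and let $\theta=\sum_q\mu_q\theta_q$ be a finite sum with $\mu_q>0$ and $\theta_q\preceq\theta$. Then every $\mathcal S_n(\theta_q)$ is nonempty, and $\mathcal S_n(\theta)=\sum_q\mu_q\,\mathcal S_n(\theta_q)$ as a Minkowski sum.
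\end{lemma}

Define the \emph{library} $\Theta_n$ as the set of $\vartheta\in\R^6_{\ge0}$ with coordinate sum $1$ and $\mathcal S_n(\vartheta)\neq\emptyset$ at which five linearly independent forms of $\mathcal H_n$ vanish. It depends on $n$ only.

\begin{theorem}\label{universal}
The library $\Theta_n$ has $O(n^{10})$ members. For every fleet of devices $(\cA_j,\eta_j,\theta_j)$ there are weights $\mu_{\cA,\eta,\vartheta}\ge0$ such that
\begin{equation}\label{library}
\sum_j\mathcal U_{\cA_j,\eta_j}(\theta_j)=\sum_{(\cA,\eta)}\ \sum_{\vartheta\in\Theta_{|\cA|}}\mathcal U_{\cA,\eta}\bigl(\mu_{\cA,\eta,\vartheta}\,\vartheta\bigr),
\end{equation}
where $(\cA,\eta)$ ranges over the distinct pairs in the fleet. Each device contributes additively to at most six weights, and its contributions are computed from its own data in polynomial time. If every device has $Q\in\{0,P\}$, only $O(n^4)$ members of $\Theta_n$ are needed. If every device also has $\bar z\in\{\underline z,K\}$, only $O(n^3)$ are needed.
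\end{theorem}

Suppose that the availability sets are intervals of at most $L\le T$ slots, and that $R$ efficiency values occur. Then \eqref{library} is a linear model with $O(RTL^{12})$ variables and constraints, or $O(RTL^5)$ in the last case of the theorem. It is independent of the number of devices, and linear in the horizon when sessions have bounded length. Since \eqref{library} is an equality of sets, it can replace the fleet at any bus of a meshed network, with commitment, ramping and time-varying costs. To disaggregate, each device follows the schedules of its library devices in proportion to its shares of their weights.

As an example, take $n\ge2$, $P=Q=1$ and $\underline z=\bar z=z$. The device with $(K,e^0,z)=(2.5,\,0.2,\,1.7)$ splits as
\[
0.3\,(2,0,1)+0.2\,(2,0,2)+0.3\,(3,0,2)+0.2\,(3,1,2),
\]
where each triple again has $P=Q=1$. The triples arise by applying $x\mapsto\lfloor x+\omega\rfloor$ with $\omega\in[0,1)$. This map is monotone and commutes with integer shifts, so Lemma~\ref{split} applies.

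Some dependence on $R$ is unavoidable. Take $T=n=2$ and $\theta=(1,1,1,0,0,0)$. Every profile $u$ satisfies $\eta u(1)+u(2)\ge\eta e(2)=0$, with equality at both $(0,0)$ and $(1,-\eta)$. A fleet with $R$ distinct efficiencies therefore gives a polygon with at least $R$ edges. A projection of a polyhedron with $m$ inequalities has at most $2^m$ nonempty faces, so $m\ge\log_2R$.

\section{Conclusion}\label{sec:conclusion}
The $T$-constraint theorem of \cite{ads} is the first case of a general law. With $M$ generating buses, one equation and $(T+1)^M-2$ inequalities preserve the optimum for all convex costs, and this number is best possible. Loops under DC power flow and binary commitment raise the worst-case requirement to exponential order. For constant ratings, interval availability and boundedly many efficiencies, a polynomial library of standard devices is exact in those settings too. The results are worst-case statements, and we report no numerical experiments. We do not claim that the exponents in Theorem~\ref{universal} are optimal.

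\appendices
\section{Technical Proofs}
\subsection{Proof of Lemma \ref{flow}}
Let $x$ be a feasible flow for $g$. Multiplying the conservation equation at $v$ by $y_v$ and summing gives
\begin{equation}\label{weighted}
\sum_{v\in\cV}g_vy_v=\sum_{v\in\mathcal X}\delta_vy_v+\sum_{a=(v,w)}x_a(y_v-y_w)\le c(y),
\end{equation}
which is (a). In particular, $F(W)\le c(\one_X)$ whenever $X\cap\cV=W$.

Let $X\supseteq W$ be the set of nodes reachable from $W$, where an arc may be traversed forwards if $x_a<\bar x_a$ and backwards if $x_a>\underline x_a$. If $X$ contains some $w\in\cV\setminus W$, pushing a small flow along a path from some $v\in W$ to $w$ gives the exchange in (b). Otherwise $X\cap\cV=W$, all arcs leaving $X$ are at their upper bounds, and all arcs entering $X$ are at their lower bounds. Then \eqref{weighted} is an equality for $y=\one_X$, so $g(W)=c(\one_X)\ge F(W)$. This proves (b). If $g$ maximises $g(W)$, no exchange exists, and the second alternative proves the formula in (c).

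Finally, $c(\one_X)$ is a modular function of $X$ plus the sum of $\bar x_a-\underline x_a\ge0$ over the arcs leaving $X$, so it is submodular. If $X$ and $X'$ attain $F(W)$ and $F(W')$, then
\[
F(W)+F(W')\ge c(\one_{X\cap X'})+c(\one_{X\cup X'})\ge F(W\cap W')+F(W\cup W').
\]

\subsection{Proof of Lemma \ref{found}}
The objective in \eqref{phi} is submodular, so the intersection of two minimisers is a minimiser. Let $W(\gamma)$ be the intersection of all of them, and put $k=k(W(\gamma))$.

Let $y$ be optimal in \eqref{lp}, and set $X_s=\{v:y_v>s\}$. Checking term by term shows that $c(y)=\int_0^1c(\one_{X_s})\,ds$ and $k=\int_0^1k(X_s\cap\cV)\,ds$. By Lemma~\ref{flow}(c),
\[
\Phi(\gamma)=F(W(\gamma))-\gamma^\top k\ \ge\ c(y)-\gamma^\top k\ \ge\ \int_0^1\bigl(F(X_s\cap\cV)-\gamma^\top k(X_s\cap\cV)\bigr)\,ds .
\]
The integrand is at least $\Phi(\gamma)$. Hence, for almost every $s\in(0,1)$, the set $X_s\cap\cV$ is a minimiser and contains $W(\gamma)$. It follows that $y=1$ on $W(\gamma)$. The entries of $y$ on $\cV$ sum to $|W(\gamma)|$, so $y=0$ on the rest of $\cV$.

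\subsection{Proof of Lemma \ref{active}}
Put $\lambda_{(i,t)}=C_i'(g_i^*(t))$. If $g^*(S_s)<F(S_s)$, Lemma~\ref{flow}(b) gives a feasible direction $\one_v-\one_w$ with $\lambda_v<s\le\lambda_w$. The cost decreases along it, a contradiction. Thus $g^*(S_s)=F(S_s)$.

Let $\gamma=\gamma(s)$. Since each $C_i'$ is strictly increasing, $S_s=\{(i,t):g_i^*(t)<\gamma_i\}$. For every $W\subseteq\cV$,
\[
F(W)-\gamma^\top k(W)\ge\sum_{(i,t)\in W}\bigl(g_i^*(t)-\gamma_i\bigr)\ge\sum_{(i,t)\in S_s}\bigl(g_i^*(t)-\gamma_i\bigr)=F(S_s)-\gamma^\top k(S_s).
\]
The second inequality is strict unless $W\supseteq S_s$. Hence $S_s=W(\gamma)$.

For \eqref{minmax}, note that all $g\in\cG$ and $W\subseteq\cV$ satisfy
\[
\sum_{(i,t)\in\cV}(\gamma_i-g_i(t))^+\ge\gamma^\top k(W)-g(W)\ge\gamma^\top k(W)-F(W).
\]
Applying the first part with $C_i(x)=(x-\gamma_i)^2$ and $s=0$ gives a pair $g^*,S_0$ for which equality holds throughout.

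\subsection{Proof of Theorem \ref{main}}
The count and the inclusion $\cG\subseteq\hat\cG$ hold by construction. The running time follows from the polynomial solvability of linear programs. For $\mathcal K\subseteq\cW$, let $\hat\cG_{\mathcal K}\supseteq\hat\cG$ be \eqref{reduced} with only the inequalities indexed by $\mathcal K$. It suffices to find, for each $C$, a chain $\mathcal K\subseteq\cW$ with $J(C,\cG)\le J(C,\hat\cG_{\mathcal K})$. A chain of nonempty proper subsets of $\cV$ has at most $MT-1$ members.

First let the costs be as in Lemma~\ref{active}, with $\lambda$ as in its proof. Let $\mathcal K$ consist of the sets $S_s$ other than $\emptyset$ and $\cV$. This is a chain, and it lies in $\cW$ by Lemmas~\ref{found} and~\ref{active}. For $g\in\hat\cG_{\mathcal K}$, the vector $h=g-g^*$ satisfies $h(\cV)=0$ and $h(S_s)\le0$ for all $s$. With $\bar\lambda=\max_v\lambda_v$ we have $\lambda_v=\bar\lambda-\int_{-\infty}^{\bar\lambda}[v\in S_s]\,ds$. Convexity now gives
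\[
C(g)-C(g^*)\ge\sum_v\lambda_vh_v=-\int_{-\infty}^{\bar\lambda}h(S_s)\,ds\ge0 .
\]

For a general cost profile and $n\ge1$, put
\[
C_i^n(x)=\min_{z\in[\underline G_i,\bar G_i]}\{C_i(z)+n(x-z)^2\}+x^2/n .
\]
The first term is a Moreau envelope, hence convex and differentiable, so the previous case applies. It yields a minimiser $g^n\in\cG$ and a chain. There are finitely many chains, so we may pass to a subsequence along which the chain is a fixed $\mathcal K$.

Take any $g\in\hat\cG_{\mathcal K}$ with $C(g)<\infty$. Let $z^n$ attain the inner minima at $g^n$. Then
\[
C(z^n)+n\|g^n-z^n\|^2\le C^n(g^n)\le C^n(g)\le C(g)+\|g\|^2/n .
\]
The $z^n$ lie in a compact box on which $C$ is continuous and bounded. Therefore $\|g^n-z^n\|\to0$. Any limit point $z$ of $(z^n)$ belongs to $\cG$ and satisfies $C(z)\le C(g)$. This proves $J(C,\cG)\le J(C,\hat\cG_{\mathcal K})$, an inequality that is trivial if no such $g$ exists.

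\subsection{Proof of Lemma \ref{observable}}
For each nonempty $A\subseteq\cT$, take a device with availability $A$ and $\bar P=\bar E=w_A>0$. Then $f(Z)=\sum_{A\cap Z\ne\emptyset}w_A$, and so
\[
f(\cT)-f(\cT\setminus Y)=\sum_{\emptyset\neq A\subseteq Y}w_A\qquad(Y\subseteq\cT).
\]
By M\"obius inversion, the map $w\mapsto(f(Z))_{Z\ne\emptyset}$ is a linear bijection of $\R^{2^T-1}$ with rational inverse. The choice $w_A=2^{-T}$ gives $f(\cT)=E$. Consequently, with $f(\cT)=E$ fixed, the other $2^T-2$ values can be chosen freely in an open box while all $w_A$ stay positive. Choosing one of two rational values for each observable set, and fixed rational values for the other sets, proves the second assertion.

Let $\mathbb K$ be the field generated by the constants $\kappa_Z$ and the finitely many fleet-independent data of the test problems. Since $\mathbb K$ is countable, we can choose the $r$ observable values $f(Z)$ algebraically independent over $\mathbb K$. Given a linear model reproducing the optimal values, let $\mathbb K'$ be obtained by adjoining its coefficients to $\mathbb K$. By Cramer's rule, a finite optimal value of a linear program lies in the field generated by its data. Thus all $r$ values $f(Z)$ lie in $\mathbb K'$. The transcendence degree of $\mathbb K'$ over $\mathbb K$ is then at least $r$, so $r$ of the coefficients are algebraically independent.

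\subsection{Proof of Theorem \ref{sharp}}
Both parts use the increasing convex costs $C_i^\gamma(x)=2x+(\gamma_i-x)^+$, on an interval whose interior contains all possible outputs. By \eqref{minmax},
\begin{equation}\label{hinge}
J(C^\gamma,\cG)=2\Gamma-\Phi(\gamma).
\end{equation}

(a) In each area and for each $t<T$, place a device with availability $\{t,t+1\}$ and $\bar P=\bar E=1$. Put $\rho=2+\sum_l\bar p_l$ and $D_i(t)=3\rho t$, so that $|g_i(t)-3\rho t|\le\rho$ on $\cG$. For $k\in\{0,\dots,T\}^M$, let
\[
U_k=\{(i,t):t\le k_i\},\qquad \gamma_i=3\rho\,(k_i+\tfrac12).
\]
In a neighbourhood of $\cG$ within the hyperplane $g(\cV)=\Gamma$, the cost $C^\gamma(g)$ is a constant minus $g(U_k)$.

Let $\mathcal P\supseteq\cG$ be an exact polyhedron in this hyperplane. Suppose that some $g\in\mathcal P$ had $g(U_k)>F(U_k)$. A short step towards $g$ from a point of $\cG$ attaining $F(U_k)$ would give a cost below $J(C^\gamma,\cG)$. Hence $g(U_k)\le F(U_k)$ is valid on $\mathcal P$.

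Form a graph on $\cV$ by joining $(i,t)$ to $(i,t+1)$, and to $(i',t)$ for each line $\{i,i'\}$. The polytope $\cG$ is a translated sum of nondegenerate segments, one parallel to $\one_v-\one_w$ for each edge $\{v,w\}$. The graph is connected, so $\cG$ and $\mathcal P$ have dimension $MT-1$. The face of $\cG$ maximising $g(U_k)$ is a translated sum of the segments whose edges do not cross $U_k$. It has dimension $MT-2$ if $U_k$ and its complement are nonempty and connected. In that case $g(U_k)\le F(U_k)$ defines a facet of $\mathcal P$. Different $k$ give different facets, since a nonempty proper set is determined by its indicator up to positive scaling and addition of constants.

If $1\le k_i\le T-1$ for all $i$, then $U_k$ is connected through slot $1$ and its complement through slot $T$. This gives $(T-1)^M$ facets. If the network is complete, the same holds for every $k$ except $(0,\dots,0)$ and $(T,\dots,T)$.

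(b) Rescale the unit of power by a rational factor, which does not affect the transcendence degree in Lemma~\ref{observable}, so that all $\bar p_l\ge M(2T+1)+1$. Number the areas so that each $B_i=\{1,\dots,i\}$ is connected, and attach the fleet to area $1$. Partition $\cT$ into blocks $\cT_1,\dots,\cT_M$ of sizes $n_i\ge\lfloor T/M\rfloor$. Let $r(t)\in\{1,\dots,n_i\}$ be the position of $t\in\cT_i$ in its block.

Write $\bar p(Y,Y')$ for the total capacity between disjoint sets of areas, and put $H=2T+2+\sum_l\bar p_l$. For $t\in\cT_i$, define
\[
D_a(t)=\begin{cases}H-\bar p(\{a\},\cM\setminus B_i)+2r(t)[a=1]&\text{if }a\le i,\\ 2H&\text{if }a>i.\end{cases}
\]
Given integers $0\le m_i\le n_i$, let $\gamma_a=H+\xi_a$, where $\xi_1+\dots+\xi_i=2m_i+1$ for all $i$. Then $|\xi_a|\le2T+1$. With $Y_t=\{a:(a,t)\in W\}$, formula \eqref{explicit} gives
\[
F(W)-\gamma^\top k(W)=f(W^1)+\sum_{t\in\cT}\psi_t(Y_t),\qquad
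\psi_t(Y)=\sum_{a\in Y}(D_a(t)-\gamma_a)+\bar p(Y,\cM\setminus Y).
\]

Fix $t\in\cT_i$. By the choice of $H$, removing an area $a>i$ from $Y$ lowers $\psi_t$ by at least $1$. For $Y\subseteq B_i$,
\[
\psi_t(Y)=\bar p(Y,B_i\setminus Y)+2r(t)[1\in Y]-\xi(Y).
\]
This equals $0$ for $Y=\emptyset$, and the odd integer $2r(t)-2m_i-1$ for $Y=B_i$. For any other $Y\subseteq B_i$ it is at least $1$, because $B_i$ is connected. So $\psi_t$ is minimised by $B_i$ if $r(t)\le m_i$ and by $\emptyset$ otherwise, and every other set is worse by at least $1$.

Since $0\le f\le E<1$, the minimiser in \eqref{phi} makes these choices in every slot. It therefore has
\[
W^1=Z_m:=\bigcup_{i}\{t\in\cT_i:r(t)\le m_i\},
\]
and $\Phi(\gamma)-f(Z_m)$ does not depend on the fleet. Neither does $\Gamma$. By \eqref{hinge}, all $\prod_i(n_i+1)-2$ nonempty proper sets $Z_m$ are observable, and Lemma~\ref{observable} applies.

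\subsection{Proof of Theorem \ref{expo}}
By Lemma~\ref{observable}, it suffices to make every nonempty proper $Z\subset\cT$ observable. The fleet demand $d$ satisfies $0\le d(t)\le1$, and the minimum of $d(\cT\setminus Z)$ is $E-f(Z)$.

(a) Number the areas so that a cycle contains the line $\{1,2\}$ and the area $3$. Let $\Lambda$ be the Laplacian weighted by the susceptances. Let $\pi$ satisfy $\pi_1=1$, $\pi_2=0$ and $(\Lambda\pi)_i=0$ for $i\ge3$. By the maximum principle, $0\le\pi\le1$. If $\pi_3=1$, this value would propagate to area $2$ along the part of the cycle that avoids area $1$, which is impossible. The value $\pi_3=0$ is excluded in the same way. Thus $\alpha:=\pi_3\in(0,1)$.

The vector $\Lambda\pi$ is a positive multiple of $\one_1-\one_2$. For phase angles $\varphi$ and net injections $q=\Lambda\varphi$, the quantity $\pi^\top q$ is therefore a fixed positive multiple of the flow from $1$ to $2$. Choose the capacity of this line so that its constraint reads $|\pi^\top q|\le1$.

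Attach the fleet to area $1$. Outside areas $2$ and $3$, set the demand to zero and take $\underline G_i=\bar G_i=0$. Then $q_1=-d$. Writing $\xi=\pi^\top q\in[-1,1]$ and using $q_1+q_2+q_3=0$, we find in each slot
\[
q_3=\frac{d+\xi}{\alpha},\qquad q_2=d-\frac{d+\xi}{\alpha}.
\]
Give the other lines capacities large enough for all such injections. The $\xi(t)$ can then be chosen independently of each other and of $d$.

Put $H=7/\alpha$ and $D_2(t)=D_3(t)=Ht$. Since $|q_2|,|q_3|\le3/\alpha$, both $g_2(t)$ and $g_3(t)$ lie in $I_t=[H(t-\frac12),H(t+\frac12)]$. Let $C_2$ have slope $t/(1-\alpha)$ on $I_t$, and let $C_3$ have slope $t+\alpha[t\notin Z]$ on $I_t$. Both sequences of slopes are positive and increasing, so these are increasing convex costs. The total cost is affine in $(d,\xi)$, and the coefficient of $d(t)$ is
\[
\frac{t}{1-\alpha}\Bigl(1-\frac1\alpha\Bigr)+\frac{t+\alpha[t\notin Z]}{\alpha}=[t\notin Z].
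\]
The optimum is thus a fleet-independent constant minus $f(Z)$.

(b) Let $D(t)=3^t$. Let unit $i\in\{1,\dots,T\}$ have output in $\{0\}\cup[3^i,3^i+1]$, at a cost of $1+[i\notin Z]$ per unit of energy. The total demand in slot $t$ lies in $[3^t,3^t+1]$. Each unit $i>t$ is too large to run, and the units $i<t$ together supply less than $3^t$. Hence unit $t$ runs, and it runs alone because any further unit would add at least $3$. The cost is a constant plus $d(\cT)+d(\cT\setminus Z)$, whose minimum is a constant minus $f(Z)$.

\subsection{Proof of Lemma \ref{split}}
The constraints \eqref{device} are jointly linear and homogeneous in the schedule and $\theta$. This gives $\sum_q\mu_q\mathcal S_n(\theta_q)\subseteq\mathcal S_n(\theta)$. For the converse and for nonemptiness, it suffices by convexity to decompose each vertex $x=(u^+,u^-)$ of the polytope $\mathcal S_n(\theta)$.

Call $t$ an \emph{anchor} if $t=0$ or if $e(t)$ equals one of its bounds. Call a variable $u^\pm(s)$ \emph{free} if it lies strictly between its bounds. For consecutive anchors $t<t'$, at most one variable with $t<s\le t'$ is free. Otherwise, two of them could be perturbed in either direction with cancelling effects on $e(t')$. Only energies at non-anchors would change, so $x$ would not be a vertex. After the last anchor no variable is free, since it could be perturbed on its own.

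For each pair of consecutive anchors, designate one variable with $t<s\le t'$, choosing the free one if there is one. Label every other variable by a form $0$, $P$ or $Q$ giving a bound that it attains. Label the anchor $0$ by $e^0$, and every other anchor by a level giving a bound attained there.

For an arbitrary $\theta'\in\R^6$, define $x(\theta')$ as follows. Give each labelled variable the value of its label at $\theta'$. Then choose the designated variables so that the energy at each anchor equals its label at $\theta'$. The map $\theta'\mapsto x(\theta')$ is linear, and $x(\theta)=x$.

Each designated variable of $x(\theta')$ is a difference of two levels plus $\nu P+\nu'Q$, with integers $|\nu|,|\nu'|\le n$. Each energy $e(s)$ is one level plus a term of the same kind. To see this, sum forwards from the preceding anchor if no designated variable is met on the way, and backwards from the following anchor otherwise. Hence the slack of every inequality of \eqref{device} at $x(\theta')$ is $h(\theta')$ for some $h\in\mathcal H_n$.

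These slacks are nonnegative at $\theta$, and therefore at each $\theta_q\preceq\theta$. So $x(\theta_q)\in\mathcal S_n(\theta_q)$, and linearity gives $x=\sum_q\mu_qx(\theta_q)$.

\subsection{Proof of Theorem \ref{universal}}
Five independent forms and the normalisation determine at most one point. Hence $|\Theta_n|\le\binom{|\mathcal H_n|}{5}=O(n^{10})$.

Consider a device with parameters $\theta\ne0$; a device with $\theta=0$ contributes nothing. The cone $\{\theta':\theta'\preceq\theta\}$ contains $\theta$ and is defined by $O(n^2)$ forms of $\mathcal H_n$. It lies in $\R^6_{\ge0}$, because the six coordinates belong to $\mathcal H_n$. Its section with coordinate sum $1$ is a polytope of dimension at most five, and five independent forms vanish at each vertex.

By Carath\'eodory's theorem, $\theta$ is a positive combination of at most six vertices. The dimension is fixed, so these can be found in polynomial time. By Lemma~\ref{split} they belong to $\Theta_n$. Applying the linear map $(u^+,u^-)\mapsto u^+-\eta u^-$ shows that $\mathcal U_{\cA,\eta}(\theta)$ is the same combination of their profile sets.

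Now sum over the devices and collect the terms with equal $(\cA,\eta,\vartheta)$. For a nonempty convex set $S$ and $\mu,\mu'\ge0$ we have $\mu S+\mu'S=(\mu+\mu')S$. Also $\mu\,\mathcal U_{\cA,\eta}(\vartheta)=\mathcal U_{\cA,\eta}(\mu\vartheta)$. This gives \eqref{library}.

Finally, $\mathcal H_n$ is closed under negation, so any of its forms that vanishes at $\theta$ vanishes on the whole cone. This applies to $Q$, $P-Q$, $\bar z-\underline z$ and $K-\bar z$. On each of the five-dimensional spaces $Q=0$ and $Q=P$, the forms of $\mathcal H_n$ have only $O(n)$ distinct restrictions. A library member in such a space is determined by four of them, which leaves $O(n^4)$ possibilities. With the further equation $\bar z=\underline z$ or $\bar z=K$, three restrictions suffice, which leaves $O(n^3)$.

\end{document}
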